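# The Exact Price of an Unobserved Class: Multiclass Anomaly Rejection without Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiclass anomaly rejection, the test data contain a class that is absent from the training data, and the remaining classes appear in unknown proportions. Existing multiclass theory imposes an identifiability condition on the unobserved class. We drop all such conditions and determine exactly which multiplicative risk guarantees survive. Given a VC class, a single rule has asymptotic risk at most twice that of every member that correctly labels half of each observed class. This holds for any number of classes, any proportions and any anomaly distribution. The factor 2 is optimal, and rules that select from the class, such as empirical risk minimization, cannot beat 3. More generally, we characterize all attainable factors as a function of the competitor's recall. The optimal rules minimize a convex surrogate, obey finite-sample bounds, and make polynomially many calls to a supervised learner. We also show that the Bayes classifier is recoverable at a fast rate under Massart noise below the sharp threshold $(3-\sqrt5)/2$, although the class proportions remain unidentifiable.

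## 1 Introduction

This work concerns two problems studied by Sanderson and Scott (2014): class proportion estimation (CPE) with an unobserved class, and multiclass anomaly rejection (MCAR). They solved both consistently under an irreducibility condition. No amount of data can confirm that condition, and it fails in ordinary situations, for instance when every instance has at least a one percent chance of being anomalous. We ask what can be guaranteed when nothing is assumed about the unobserved class.

The setting is as follows. There are $M$ classes with distributions $P_1,\dots,P_M$, and class $M$ is the anomaly class. The learner receives independent samples
$$X^i_1,\dots,X^i_{n_i}\overset{iid}{\sim}P_i\quad(1\le i<M),\qquad X^0_1,\dots,X^0_{n_0}\overset{iid}{\sim}P_0:=\sum_{y=1}^M\pi_yP_y ,$$
with unknown proportions $\pi_y$. The goal of CPE is to estimate these proportions. The goal of MCAR is a classifier with small risk $R(f):=\sum_y\pi_yP_y(f\ne y)$.

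At first sight nothing can be guaranteed. If $P_0=P_1$, the test points may all belong to class 1 or may all be anomalies, and in each case some classifier has zero risk. In the second case, however, that classifier rejects all of training class 1. This suggests grading a competitor $f$ by its *recall*,
$$r_i(f):=P_i(f=i),\qquad r(f):=\min_{i<M}r_i(f),$$
which can be estimated from the training data. Given a set of classifiers $\mathcal F$, we seek a rule $\widehat q$ such that, for all distributions,
$$R(\widehat q)\le C(r(f))\,R(f)+o(1)\qquad\text{for all }f\in\mathcal F\text{ with }r(f)>0. \tag{1}$$

Our main result identifies every nonincreasing function $C$ for which (1) is possible. For $c\in[1,2]$ put
$$C_c(r):=\max\Big\{c,\ 1+\theta(c)\,\frac{1-r}{r}\Big\},\qquad \theta(c):=\big(\sqrt{2c}-\sqrt{c-1}\big)^2. \tag{2}$$
Then (1) is attainable if and only if $C\ge C_c$ for some $c\in[1,2]$. The answer does not involve $M$ or the proportions. The best factor against competitors of recall $r$ is
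$$\min_c C_c(r)=\begin{cases}1/r, & r\le 1/2,\\[4pt] \dfrac{1+2\sqrt{r(1-r)}}{2r-1+2\sqrt{r(1-r)}}, & r\ge 1/2.\end{cases}$$
It equals $2$ at recall $1/2$ and $8/7$ at recall $0.9$. A rule that outputs a member of $\mathcal F$, even a random one, can achieve only $2/r-1$.

Besides this characterization, we give finite-sample bounds and a reduction to supervised learning for the optimal rules. We also obtain the optimal guarantee of the same type for CPE, and a sharp noise threshold for exact recovery of the Bayes classifier.

The technical difficulty is that anomalies may imitate any subset of the observed classes, so a single classifier must succeed under exponentially many explanations of the data. We handle them together by taking a vote among members of $\mathcal F$ and inflating the votes for observed classes by the factor $c$. A pointwise inequality then turns the optimality condition of a convex program into the required risk bound.

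## 2 Related Work

Blanchard et al. (2010) introduced a distribution-free estimator for mixture proportions. Scott (2015) and Ramaswamy et al. (2016) obtained rates under anchor set and separability conditions. Sanderson and Scott (2014) applied the estimator to each class and plugged the results into empirical risk minimization (ERM). Later multiclass work, often under the name open set label shift, secures identifiability through anchor sets or separability (Garg et al., 2022; Chaudhari et al., 2026) or through a density ratio model (Liu et al., 2025). For two classes, Yao et al. (2022) and Zhu et al. (2023) propose corrections to the proportion estimate when irreducibility fails.

The case $M=2$ is learning from positive and unlabeled examples. There, Liu et al. (2002) treated the noiseless case, and Blanchard et al. (2010) treated the Neyman–Pearson criterion. The closest earlier result is due to Mansouri and Ben-David (2025). For $M=2$ they obtain the factor $\max(\pi_1,\pi_2)/\min(\pi_1,\pi_2)$ with no identifiability assumption, and show that it is tight as a function of the proportions. That factor is 99 when one percent of the test data are anomalous. Measuring the competitor by its recall removes the dependence on the proportions and permits any number of classes.

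Fast rates under Massart noise (Massart and Nédélec, 2006) are known for positive and unlabeled data when the labeling probabilities are given (Coudray et al., 2023). With unknown label noise rates, the Bayes classifier is in general not identified (Bakshi and Maity, 2023).

Several ideas below are borrowed. Nakajima and Sugiyama (2021) bound the error of a proportion estimate by the ranking error of a score, which is similar in spirit to our Proposition 2. Garg et al. (2021) alternate between training and proportion estimation, as we do. The question of an optimal factor, with a gap between 3 for proper and 2 for improper rules, has a counterpart in density estimation (Bousquet et al., 2019).

## 3 Mixture Proportion Estimation

We identify a classifier $f$ with the vector of indicators $f_y:=\mathbf 1_{\{f=y\}}$. A randomized classifier $q$ predicts $y$ with probability $q_y(x)$, and $\operatorname{conv}\mathcal F$ denotes the finite mixtures of members of $\mathcal F$. Write $Pk:=\int k\,dP$, and let $\widehat P_j$ be the empirical distribution of sample $j$. Sums over $i$ always run over the observed classes $1,\dots,M-1$.

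Following Sanderson and Scott (2014), the multiclass VC dimension of $\mathcal F$ is the largest VC dimension of the families $\{\{f=y\}:f\in\mathcal F\}$, $1\le y\le M$. We assume that it is at most $V$, where $1\le V<\infty$. To avoid questions of measurability, $\mathcal F$ is countable.

Whatever $P_M$ may be,
$$\pi_i\,P_ik\le P_0k\qquad\text{for every function }k\ge0. \tag{3}$$
Irreducibility makes the infimum of $P_0k/P_ik$ equal to $\pi_i$. We will use only the inequality (3). As in Blanchard et al. (2010), we apply it through confidence bounds. Ours are localized, so that their widths can be summed over classes.

**Lemma 1.** *Let $\mathcal A,\mathcal B$ be countable sets of indicator functions, each with at most $(n+1)^D$ restrictions to any $n$ points. Let $h:[0,1]\to[0,1]$ be $L$-Lipschitz, let $0<\lambda\le1$, and let $\widehat P$ be based on $n$ draws from $P$. With probability at least $1-\delta$, for all $a\in\operatorname{conv}\mathcal A$ and $\alpha\in\operatorname{conv}\mathcal B$,*
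$$|(P-\widehat P)(a\,h(\alpha))|\le\lambda\min\{Pa,\widehat Pa\}+\frac{16\,[(1+L^2)D\log(n+1)+\log(4/\delta)]}{\lambda n}.$$

The proof is in Appendix A. Fix $\delta\in(0,1)$ and set
$$e_j:=\frac{16\,[17V\log(n_j+1)+\log(24M^2/\delta)]}{n_j},\qquad \epsilon:=\sqrt{\max\{Me_0,e_1,\dots,e_{M-1}\}}.$$
We assume $\epsilon\le1$, since the bounds below are vacuous otherwise.

Let $\mathcal H$ be a fixed set of three 4-Lipschitz functions from $[0,1]$ to itself, including the constant 1. It is specified in Section 5.1. Apply Lemma 1 with $\lambda=\epsilon$ and $D=V$, which Sauer's lemma permits. A union bound over at most $6M^2$ applications gives an event $\Omega$ of probability at least $1-\delta$ on which
$$|(P_0-\widehat P_0)k|\le\epsilon\,(\widehat P_0a+1/M),\qquad |(P_i-\widehat P_i)k|\le2\epsilon\quad(1\le i<M). \tag{4}$$
These bounds hold for every $k=a\,h(\rho_M)$ with $\rho\in\operatorname{conv}\mathcal F$, $a\in\{1,\rho_1,\dots,\rho_M\}$ and $h\in\mathcal H$.

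**Definition 1.** Such a pair $(k,a)$ *refutes* a candidate proportion $\nu_i\ge0$ if
$$\nu_i\,(\widehat P_ik-2\epsilon)>\widehat P_0k+\epsilon\,(\widehat P_0a+2/M).$$

**Proposition 1.** *A refuted value always satisfies $\nu_i>\epsilon/M$. On $\Omega$ it satisfies $\nu_i>\pi_i+\epsilon/M$.*

*Proof.* Refutation forces $0<\widehat P_ik-2\epsilon\le1$, which gives the first claim. On $\Omega$, (3) and (4) give $\pi_i(\widehat P_ik-2\epsilon)\le\widehat P_0k+\epsilon(\widehat P_0a+1/M)$. Subtract this from the inequality of Definition 1. ∎

## 4 Class Proportion Estimation

**Algorithm 1.** For each $i<M$, start from $\widehat\pi_i=1$. While some pair $(f_i,f_i)$ with $f\in\mathcal F$ refutes $\widehat\pi_i$, decrease $\widehat\pi_i$ by $\epsilon/M$. Finally set $\widehat\pi_M:=1-\sum_i\widehat\pi_i$.

This is a discretized, localized version of the estimator of Sanderson and Scott (2014). To describe its error without irreducibility, let
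$$E_i(f):=P_0f_i-\pi_ir_i(f)$$
be the probability that $f$ wrongly predicts $i$ on a test point. Note that $\sum_iE_i(f)\le R(f)$.

**Proposition 2.** *On $\Omega$ we have $\widehat\pi_i\ge\pi_i$ for all $i<M$. Moreover, for every $f\in\mathcal F$ with $r:=r(f)\ge8\epsilon$, there are $\xi_i\ge0$ such that*
$$\sum_i\widehat\pi_i\le\frac3r,\qquad \widehat\pi_i-\pi_i\le\frac{E_i(f)}{r_i(f)}+\xi_i,\qquad\sum_i\xi_i\le\frac{17\epsilon}{r^2}.$$
*In particular, $|\widehat\pi_M-\pi_M|=\sum_i|\widehat\pi_i-\pi_i|\le R(f)/r+17\epsilon/r^2$.*

*Proof.* The first claim follows from Proposition 1. Since $(f_i,f_i)$ does not refute the final $\widehat\pi_i$, (4) gives
$$\widehat\pi_i\,(r_i(f)-4\epsilon)\le(1+\epsilon)\widehat P_0f_i+2\epsilon/M.$$
Summing over $i$ yields $(r/2)\sum_i\widehat\pi_i\le1+3\epsilon\le3/2$. Applying (4) once more,
$$(\widehat\pi_i-\pi_i)\,r_i(f)\le E_i(f)+\epsilon\,\big(4\widehat\pi_i+2\widehat P_0f_i+3/M\big).$$
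The last terms sum to at most $12\epsilon/r+5\epsilon$. Divide by $r_i(f)\ge r$. ∎

No estimator improves the factor $1/r$. Take $M=2$ and $P_0=P_1=(r,1-r)$ on two points. If $\pi_1=1$, the classifier that accepts both points has zero risk, so the estimate of $\pi_1$ must tend to 1. If $\pi_1=0$, the data have the same law and the error tends to 1. Yet in that case the classifier that accepts only the first point has risk $r$ and recall $r$.

## 5 Anomaly Rejection

We start from the risk identity of Sanderson and Scott (2014). Substituting $\pi_MP_M=P_0-\sum_i\pi_iP_i$ into the risk gives, for any randomized classifier $q$,
$$R(q)=P_0(1-q_M)-\sum_i\pi_iP_i(q_i-q_M). \tag{5}$$
Let $\widetilde R$ denote the right side with each $P_j$ replaced by $\widehat P_j$. It involves the true proportions and is used only in the analysis.

### 5.1 Inflated Votes

Fix $c\in[1,2]$ and put
$$\tau:=1-1/c,\qquad\theta:=\theta(c)=3c-1-2\sqrt{2c(c-1)},\qquad\beta:=\theta+c-1.$$
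The function $\theta(c)$ decreases strictly from 2 to 1 on $[1,2]$. Hence $1\le\theta\le2$ and $\beta\le3$.

View $\rho\in\operatorname{conv}\mathcal F$ as a vote, in which $\alpha:=\rho_M$ is the share favoring rejection. We multiply the other shares by $c$ and renormalize if their total exceeds one. With $w(\alpha):=\min\{c,1/(1-\alpha)\}$, this gives the *inflated vote* $q$ and the *overflow* $g$:
$$q_i:=w(\alpha)\rho_i,\qquad q_M:=c(\alpha-\tau)_+,\qquad g_i:=c\rho_i-q_i=(c-w(\alpha))\rho_i .$$
Thus $q$ is a randomized classifier and $g_i\ge0$. We take $\mathcal H$ to consist of the functions $1$, $c-w(\alpha)$ and $c(\alpha-\tau)_+$. All three have values in $[0,1]$ and are 4-Lipschitz.

Define a convex function $\varphi$ by $\varphi(0)=0$ and
$$\varphi'(\alpha):=(1-\tau/\alpha)_+,$$
where $\varphi'\equiv1$ if $c=1$. Observe that $q_M=c\,\alpha\,\varphi'(\alpha)$. Given candidate proportions $\nu$, our surrogate risk is the convex functional
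$$J_\nu(\rho):=\widehat P_0(1-\rho_M)+\sum_i\nu_i\widehat P_i\big(\varphi(\rho_M)-\rho_i\big).$$
Its rate of decrease at $\rho$ in the direction $f-\rho$ is
$$G_\nu(\rho,f):=\widehat P_0(f_M-\alpha)+\sum_i\nu_i\widehat P_i\big[f_i-\rho_i-\varphi'(\alpha)(f_M-\alpha)\big].$$

The following inequality is the core of the argument.

**Proposition 3.** *Suppose $\nu_i\ge\pi_i$ for all $i<M$. For every $\rho\in\operatorname{conv}\mathcal F$ and every classifier $f$,*
$$\widetilde R(q)\le c\widetilde R(f)+\sum_i(\nu_i-\pi_i)(\theta-\beta\widehat P_if_i)+c\,G_\nu(\rho,f)+\sum_i(\nu_i\widehat P_ig_i-\widehat P_0g_i).$$

*Proof.* We first show that, pointwise,
$$c\,\varphi'(\alpha)+q_i-q_M\le\theta. \tag{6}$$
If $c=1$, the left side is at most $2=\theta$. If $c>1$ and $\alpha\le\tau$, it is at most $1\le\theta$. If $c>1$ and $\alpha>\tau$, then $q_i\le1-q_M$ bounds it by
$$c-\frac{c-1}{\alpha}+1-2(c\alpha-c+1)=3c-1-\Big(\frac{c-1}{\alpha}+2c\alpha\Big),$$
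which is at most $\theta$ by the AM–GM inequality.

Now put
$$H_i:=c\big[f_i-\rho_i-\varphi'(\alpha)(f_M-\alpha)\big]+g_i=cf_i-c\varphi'(\alpha)f_M-(q_i-q_M).$$
This function has two lower bounds:
$$H_i\ge c(f_i-f_M)-(q_i-q_M),\qquad H_i\ge\beta f_i-\theta .$$
The first holds because $\varphi'\le1$. The second reduces to $q_i-q_M\le1$ where $f_i=1$, and follows from (6) where $f_i=0$. Weight the first bound by $\pi_i$ and the second by $\nu_i-\pi_i$, and integrate:
$$\sum_i\nu_i\widehat P_iH_i\ge\sum_i\pi_i\widehat P_i\big[c(f_i-f_M)-(q_i-q_M)\big]+\sum_i(\nu_i-\pi_i)(\beta\widehat P_if_i-\theta).$$
Since $c(1-\alpha)=1-q_M+\sum_ig_i$, we also have
$$c\,G_\nu(\rho,f)=\widehat P_0(1-q_M)-c\widehat P_0(1-f_M)+\sum_i\nu_i\widehat P_iH_i-\sum_i(\nu_i\widehat P_ig_i-\widehat P_0g_i).$$
Combine the last two displays with the definition of $\widetilde R$. ∎

### 5.2 The Discrimination Rule

The last two terms in Proposition 3 are observable. The first is small when $\rho$ nearly minimizes $J_\nu$. If the second is large, then the overflow shows that some $\nu_i$ is too large.

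**Algorithm 2.** Start from $\nu_i=\widehat\pi_i$, the output of Algorithm 1.

1. Find $\rho\in\operatorname{conv}\mathcal F$ with $\max_{f\in\mathcal F}G_\nu(\rho,f)\le\epsilon$.
2. If $(g_i,\rho_i)$ refutes $\nu_i$ for some $i$, decrease that $\nu_i$ by $\epsilon/M$ and return to step 1.
3. Otherwise output the inflated vote $\widehat q$ of $\rho$.

Section 6 shows that step 1 can always be carried out and that the algorithm terminates. The proofs of the three theorems in this section are in the appendix.

**Theorem 1.** *Let $P_1,\dots,P_M$ and $\pi$ be arbitrary. With probability at least $1-\delta$, for all $f,f'\in\mathcal F$ with $r(f')>0$,*
$$R(\widehat q)\le cR(f)+\sum_i\frac{E_i(f')}{r_i(f')}\,\big(\theta-\beta r_i(f)\big)_++\frac{85\,\epsilon}{r(f')^2}. \tag{7}$$
*In particular, for all $f\in\mathcal F$ with $r(f)>0$,*
$$R(\widehat q)\le C_c(r(f))\,R(f)+\frac{85\,\epsilon}{r(f)^2}. \tag{8}$$

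For $c=2$ the factor in (8) is $\max\{2,1/r(f)\}$. For $c=1$ there is no inflation, and $J_\nu$ is the empirical risk of Sanderson and Scott (2014). Plug-in ERM therefore has factor $2/r(f)-1$ with no assumptions. If some $f'\in\mathcal F$ provides anchor sets, meaning $E_i(f')=0<r_i(f')$ for all $i<M$, then (7) with $c=1$ gives convergence to $\inf_{\mathcal F}R$ at rate $\epsilon$.

The usual sieve argument extends the guarantee to all classifiers.

**Corollary 1.** *Let $\mathcal F$ vary with the sample sizes so that $V\log n_j/n_j\to0$ for every $j$. Suppose that $\inf_{f'\in\mathcal F}P(f'\ne f)\to0$ for every distribution $P$ and measurable classifier $f$. Take $\delta=1/\min_jn_j$. Then for all $P_1,\dots,P_M$ and $\pi$, as $\min_jn_j\to\infty$,*
$$\limsup\ \mathbb E R(\widehat q)\le\inf\{C_c(r(f))R(f):f\text{ measurable},\ r(f)>0\}.$$

*Proof.* Approximate $f$ under the average of $P_0,\dots,P_{M-1}$. The risks and recalls of the approximations converge to those of $f$. Apply (8), using the continuity of $C_c$ and $\epsilon,\delta\to0$. ∎

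Thus the rule with $c=2$ asymptotically has at most twice the Bayes risk whenever the Bayes classifier labels half of each observed class correctly.

### 5.3 The Attainable Guarantees

**Definition 2.** A nonincreasing function $C:(0,1]\to[1,\infty)$ is *attainable* if, for every $M$ and every $\mathcal F$ of finite multiclass VC dimension, some rule satisfies
$$\limsup_{\min_jn_j\to\infty}\ \sup\big\{\mathbb ER(\widehat q)-C(r(f))R(f)\big\}\le0\qquad\text{for every }r_0>0.$$
The supremum is over all $P_1,\dots,P_M$, all $\pi$, and all $f\in\mathcal F$ with $r(f)\ge r_0$. The function is *properly attainable* if the rule can be chosen with output in $\operatorname{conv}\mathcal F$.

**Theorem 2.**

1. *$C$ is attainable if and only if $C\ge C_c$ for some $c\in[1,2]$.*
2. *$C$ is properly attainable if and only if $C(r)\ge2/r-1$ for all $r$.*

None of the curves $C_c$ lies below another, because $C_c(1)=c$ increases with $c$ while $\lim_{r\to0}rC_c(r)=\theta(c)$ decreases. As $c$ ranges over $[1,2]$, Algorithm 2 therefore attains exactly the unimprovable guarantees. Minimizing (2) over $c$ gives the formula in Section 1. For $r\le1/2$ the minimum is at $c=2$, and for $r\ge1/2$ it is where the two terms of the maximum agree.

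### 5.4 Exact Recovery under Low Noise

The factors above are caused by ambiguous instances. When such instances are rare, the competitor itself can be recovered.

Let $\eta_y:=\pi_y\,dP_y/dP_0$ be the posterior probability of class $y$, with $\eta_y=0$ if $\pi_y=0$. Fix levels $0\le\ell<u\le1$. Call $x$ *clear* for $f$ if, for every $i<M$,
$$\eta_i(x)\ge u\ \text{ when }f(x)=i,\qquad\eta_i(x)\le\ell\ \text{ when }f(x)\ne i.$$
Let $\zeta(f)$ be the $P_0$-probability of the points that are not clear for $f$.

**Theorem 3.**

1. *If $\ell<u^2$, there are a rule $\widehat f$ with values in $\mathcal F$ and a constant $K=K(u,\ell)$ with the following property. For arbitrary $P_1,\dots,P_M$ and $\pi$, with probability at least $1-\delta$,*
$$P_0(\widehat f\ne f)\le K\,\frac{\zeta(f)+\epsilon^2}{r(f)}\qquad\text{for all }f\in\mathcal F\text{ with }r(f)>0.$$
2. *If $\ell\ge u^2$, then for every rule and all sample sizes there are a two-point problem and a classifier $f$ with $\zeta(f)=0$, $r(f)\ge1/2$ and $\mathbb E P_0(\widehat f\ne f)\ge1/4$.*

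Suppose that the Massart condition $\max_y\eta_y\ge u>1/2$ holds, and that the Bayes classifier lies in $\mathcal F$ and has positive recall. Almost every point is then clear for it with $\ell=1-u$. The requirement $\ell<u^2$ becomes
$$1-u<\frac{3-\sqrt5}{2}\approx0.382.$$
Below this noise level the excess risk is $O(\epsilon^2)$. Up to logarithms this is inversely proportional to the sample sizes, as in supervised learning. At this noise level, the example proving part 2 consists of two Massart problems with the same data distribution and different Bayes classifiers.

## 6 Implementation

Algorithms 1 and 2 access $\mathcal F$ only through cost-sensitive ERM. This is the supervised routine that receives points with a cost for each label and returns a member of $\mathcal F$ of least total cost.

By Proposition 1, each candidate proportion stays nonnegative, so it is decreased at most $M/\epsilon$ times. Both algorithms therefore stop after $O(M^2/\epsilon)$ rounds. A round of Algorithm 1 needs one call, since the refutation inequality is affine in $f$.

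For step 1 of Algorithm 2, one call suffices when $c=1$, because $J_\nu$ is then affine. For $c>1$ we use the method of Frank and Wolfe (1956). One call maximizes $G_\nu(\rho,f)$ over $f$. If the maximum exceeds $\epsilon$, replace $\rho$ by $\rho+t(f-\rho)$ with $t=\epsilon\tau/M$. Since $\varphi'$ is $(1/\tau)$-Lipschitz and $\sum_i\nu_i\le M$, this decreases $J_\nu$ by at least
$$t\epsilon-\frac{t^2M}{2\tau}=\frac{\epsilon^2\tau}{2M}.$$
As $|J_\nu|\le M$, there are at most $4M^2/(\tau\epsilon^2)$ updates per round. The total number of calls is $O(M^4/(\tau\epsilon^3))$.

Up to logarithms, $\epsilon$ is small once $n_i\gg V$ for each observed class and $n_0\gg MV$. Linear growth of $n_0$ in $M$ is unavoidable. To see this, group $M-1=2m$ classes into pairs. Let each class be uniform on one private point and one point shared with its partner. Give test proportion $1/m$ to a random member of each pair. The classifiers that label private points correctly, and give each shared point to either partner, have $V=1$. One of them has zero risk and recall $1/2$. If $n_0\le m/2$, at least half of the pairs are missing from the test sample, and every rule has expected risk at least $1/8$.

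## 7 Conclusion

Anomaly rejection admits sharp guarantees even when the class proportions are not identifiable. The price of the unobserved class is a multiplicative factor governed by the competitor's recall, and the optimal factors are the curves (2). Under sufficiently low noise the factor disappears.

The rules with $c>1$ output randomized classifiers, and they may pay the factor $c$ even when irreducibility holds. Their efficiency is relative to supervised ERM, which is itself hard for many classes. We have not determined the optimal remainder term in Theorem 1.

## Appendix

### A Proof of Lemma 1

We use three standard facts about independent uniform signs $\sigma_1,\dots,\sigma_m$ (Boucheron et al., 2013; Shalev-Shwartz and Ben-David, 2014).

* *Contraction.* If $h$ is $L$-Lipschitz and $W\subset[0,1]^m$, then $\mathbb E\sup_{v\in W}\sum_j\sigma_jh(v_j)\le L\,\mathbb E\sup_{v\in W}\sum_j\sigma_jv_j$.
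* *Maximal inequality.* If $W$ lies in the convex hull of $N$ points of $[0,1]^m$, then $\mathbb E\sup_{v\in W}\sum_j\sigma_jv_j\le\sqrt{2m\log N}$.
* *Bounded differences.* If flipping one sign changes $Y$ by at most 2, then $\mathbb Ee^{s(Y-\mathbb EY)}\le e^{s^2m/2}$.

The argument is an offset symmetrization, as in Liang et al. (2015). Put $s=\lambda/4$, $\Lambda=D\log(n+1)$ and $k=a\,h(\alpha)$. With suprema over $a\in\mathcal A$ and $\alpha\in\operatorname{conv}\mathcal B$, define
$$Z:=\sup\big[(P-\widehat P)k-s(P+\widehat P)a\big],\qquad S:=\sup\sum_{j=1}^n\big[\sigma_jk(X_j)-s\,a(X_j)\big].$$
By Jensen's inequality, replacing $P$ with the empirical distribution of an independent sample can only increase $\mathbb Ee^{snZ/2}$. Randomly swapping corresponding points of the two samples introduces the signs and leaves the offset unchanged. Splitting the supremum and applying the Cauchy–Schwarz inequality gives $\mathbb Ee^{snZ/2}\le\mathbb Ee^{sS}$.

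Condition on the sample. For each set $T=\{j:a(X_j)=1\}$, let $Y_T:=\sup_\alpha\sum_{j\in T}\sigma_jh(\alpha(X_j))$. The first two facts give
$$s\,\mathbb EY_T\le sL\sqrt{2|T|\Lambda}\le s^2|T|/2+L^2\Lambda.$$
The third then gives $\mathbb E\exp(sY_T-s^2|T|)\le e^{L^2\Lambda}$. There are at most $e^\Lambda$ sets $T$, so $\mathbb Ee^{sS}\le e^{(1+L^2)\Lambda}$.

Let $b:=2[(1+L^2)\Lambda+\log(4/\delta)]/n$. By Markov's inequality, $Z\le b/s$ with probability at least $1-\delta/4$. The same argument applies to $-k$, and to both signs with $h\equiv1$. So with probability at least $1-\delta$,
$$\max\{|(P-\widehat P)k|,\ |(P-\widehat P)a|\}\le s(P+\widehat P)a+b/s.$$
By linearity this extends to $a\in\operatorname{conv}\mathcal A$. The bound on $|(P-\widehat P)a|$ implies
$$(P+\widehat P)a\le4\min\{Pa,\widehat Pa\}+2b/s.$$
Substituting, $|(P-\widehat P)k|\le4s\min\{Pa,\widehat Pa\}+2b/s$, as claimed. ∎

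### B Proof of Theorem 1

Work on $\Omega$ and put $r=r(f')$. If $r<8\epsilon$, the remainder in (7) exceeds one, so assume $r\ge8\epsilon$. Let $\nu,\rho,g$ be the final values in Algorithm 2. Propositions 1 and 2 give $\pi_i\le\nu_i\le\widehat\pi_i$ and $\sum_i\nu_i\le3/r$. Hence Proposition 3 applies, and we bound its terms in turn.

By (4), (5) and the identity $\widehat q_i=c\rho_i-g_i$,
$$R(\widehat q)\le\widetilde R(\widehat q)+10\epsilon,\qquad c\widetilde R(f)\le cR(f)+12\epsilon.$$
Step 1 ensures $c\,G_\nu(\rho,f)\le2\epsilon$. Since no pair $(g_i,\rho_i)$ refutes $\nu_i$,
$$\sum_i(\nu_i\widehat P_ig_i-\widehat P_0g_i)\le\sum_i\epsilon\,(2\nu_i+\widehat P_0\rho_i+2/M)\le9\epsilon/r.$$
Finally, use (4) with $\beta\le3$, and then Proposition 2 for $f'$ with $\theta\le2$:
$$\begin{aligned}\sum_i(\nu_i-\pi_i)(\theta-\beta\widehat P_if_i)&\le\sum_i(\widehat\pi_i-\pi_i)\big(\theta-\beta r_i(f)\big)_++\frac{18\epsilon}r\\&\le\sum_i\frac{E_i(f')}{r_i(f')}\big(\theta-\beta r_i(f)\big)_++\frac{34\epsilon}{r^2}+\frac{18\epsilon}r.\end{aligned}$$
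The remainders total at most $85\epsilon/r^2$, which proves (7).

For (8), take $f'=f$ and note that $(\theta-\beta x)_+/x=C_c(x)-c$. The sum in (7) is then
$$\sum_i\big(C_c(r_i(f))-c\big)E_i(f)\le\big(C_c(r(f))-c\big)R(f).\qquad∎$$

### C Proof of Theorem 2

*Sufficiency.* Apply (8) with $\delta=1/\min_jn_j$. The failure event adds at most $\delta$ to the expected risk. For $c=1$ the output is $\widehat q=\rho\in\operatorname{conv}\mathcal F$, and $C_1(r)=2/r-1$.

*Necessity in part 1.* Let $M=2$ and $\mathcal X=\{x_1,x_2\}$. Let $\mathcal F$ consist of $f^A$, which accepts both points as class 1, and $f^B$, which accepts only $x_1$. Fix $r\in(0,1)$ and $z\in(0,1]$, and set
$$P_1=(r,\,1-r),\qquad P_0=\frac1N\big(r,\ (1-r)(2-z)\big),$$
where $N$ normalizes. Then $r(f^A)=1$ and $r(f^B)=r$. These data have two explanations.

* **A:** $\pi_1=1/N$ and $P_2$ is concentrated at $x_2$. Here $NR(f^A)=(1-r)(1-z)$.
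* **B:** $\pi_1=0$ and $P_2=P_0$. Here $NR(f^B)=r$.

Consider a rule attaining $C$, and write $c_0=C(1)$. Along a subsequence of sample sizes, its expected probabilities of rejecting $x_1$ and $x_2$ converge to limits $t_1$ and $t_2$. These limits are the same under A and B.

Under A, $N$ times the limiting risk is $rt_1+(1-r)zt_2+(1-r)(1-z)$. Comparison with $f^A$ gives
$$rt_1+(1-r)zt_2\le(c_0-1)(1-r)(1-z).$$
Under B, comparison with $f^B$ gives
$$C(r)\,r\ge r+(1-r)(2-z)-\big[rt_1+(1-r)(2-z)t_2\big].$$
Since $(2-z)/z\ge1$, the bracket is at most $\frac{2-z}{z}\,[rt_1+(1-r)zt_2]$. Therefore
$$C(r)\ge1+\frac{1-r}{r}\Big(3c_0-1-c_0z-\frac{2(c_0-1)}z\Big).$$
If $c_0=1$, let $z\to0$. If $1<c_0\le2$, take $z=\sqrt{2(c_0-1)/c_0}$. If $c_0>2$, take $z=1$. In each case the expression in parentheses becomes $\theta(c)$ with $c=\min\{c_0,2\}$. Monotonicity also gives $C(r)\ge c_0\ge c$. Hence $C\ge C_c$.

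*Necessity in part 2.* Fix $r\in(0,1)$ and let $m=M-1\ge2$. Let $P_i$ put masses $r$ and $1-r$ on points $x_i$ and $x_i'$, with all $2m$ points distinct. Let $P_0$ be the average of the $P_i$. For $1\le j\le m$, let $f^j$ reject $x_j'$ and give every other point its own index as label. The class $\mathcal F=\{f^1,\dots,f^m\}$ has $V=1$, and each member has recall $r$.

In explanation $j$, set $\pi_j=0$ and $P_M=P_j$, and let all other proportions equal $1/m$. Then
$$R(f^j)=\frac rm,\qquad R(f^{j'})=\frac{2-r}m\quad(j'\ne j).$$
The data have the same law under all $m$ explanations. Averaged over $j$, every member of $\operatorname{conv}\mathcal F$ has risk $[r+(m-1)(2-r)]/m^2$. Thus
$$C(r)\ge\frac{r+(m-1)(2-r)}{mr}.$$
Let $m\to\infty$. ∎

### D Proof of Theorem 3

*Part 1.* Put
$$t:=\tfrac12(u+\ell/u),\qquad\gamma:=\tfrac12(u-\ell/u)>0,\qquad\lambda:=u\gamma/22\le1/44.$$
Apply Lemma 1 with $h\equiv1$ and $D=2V$ to the indicators $a=f_i$ and $a=f_i(1-f_i')$, where $f,f'\in\mathcal F$. A union bound shows that, with probability at least $1-\delta$,
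$$|(P_j-\widehat P_j)a|\le\lambda\min\{P_ja,\widehat P_ja\}+e_j/\lambda \tag{9}$$
for all these indicators and all $0\le j<M$. Work on this event. Define
$$\widetilde\pi_i:=\min\Big\{1,\ \inf_{f\in\mathcal F}\frac{(1+\lambda)\widehat P_0f_i+e_0/\lambda}{\big((1-\lambda)\widehat P_if_i-e_i/\lambda\big)_+}\Big\},$$
and let $\widehat f$ minimize $\sum_i(t\widehat P_0f_i-\widetilde\pi_i\widehat P_if_i)$ over $\mathcal F$. By (3) and (9), $\widetilde\pi_i\ge\pi_i$.

Fix $f\in\mathcal F$, and write $r=r(f)>0$ and $\zeta=\zeta(f)$. We may assume $2\epsilon^2\le\lambda^2r$, since otherwise the claim holds for any $K\ge2/\lambda^2$. Then (9) gives
$$\widetilde\pi_i\le\frac{(1+\lambda)^2P_0f_i+3e_0/\lambda}{(1-3\lambda)\,r_i(f)}\le(1+8\lambda)\frac{P_0f_i}{r_i(f)}+\frac{4e_0}{\lambda r}.$$
Let $\zeta_i$ be the $P_0$-mass of the unclear points in $\{f=i\}$. We have
$$\pi_ir_i(f)=P_0(\eta_if_i)\ge u\,(P_0f_i-\zeta_i),$$
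so $P_0f_i/r_i(f)\le\pi_i/u+\zeta_i/r$. Setting $\nu_i:=\min\{\widetilde\pi_i,(1+8\lambda)\pi_i/u\}$, we obtain
$$\sum_i(\widetilde\pi_i-\nu_i)\le s:=\frac{2\zeta+4\epsilon^2/\lambda}{r},\qquad\sum_i\nu_i\le\frac2u.$$
The measure $\nu_iP_i$ has a density $b_i$ with respect to $P_0$, and
$$\eta_i\le b_i\le(1+8\lambda)\eta_i/u\le2/u.$$

Let $A_i:=\{\widehat f=i,\,f\ne i\}$ and $B_i:=\{f=i,\,\widehat f\ne i\}$, and put
$$\Delta:=\sum_i\big[P_0(A_i)+P_0(B_i)\big]\ge P_0(\widehat f\ne f).$$
The optimality of $\widehat f$ gives $\sum_i(t\widehat P_0-\nu_i\widehat P_i)(\mathbf 1_{A_i}-\mathbf 1_{B_i})\le s$. Passing to the true distributions by (9),
$$\sum_i\Big[\int_{A_i}(t-b_i)\,dP_0+\int_{B_i}(b_i-t)\,dP_0\Big]\le s+\frac{3\lambda\Delta}u+\frac{6\epsilon^2}{u\lambda}.$$

At clear points of $A_i$ we have $t-b_i\ge t-(1+8\lambda)\ell/u\ge\gamma-8\lambda$. At clear points of $B_i$ we have $b_i-t\ge u-t=\gamma$. Elsewhere the integrands are at least $-2/u$, and each point lies in at most two of the sets. The left side is therefore at least $(\gamma-8\lambda)\Delta-6\zeta/u$. Since $8\lambda+3\lambda/u\le\gamma/2$,
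$$\frac\gamma2\,\Delta\le s+\frac{6\zeta}u+\frac{6\epsilon^2}{u\lambda},$$
which proves the claim.

*Part 2.* Take $M=2$, $P_0=(\frac12,\frac12)$ and $P_1=(1,u)/(1+u)$. There are two valid explanations of these data.

* If $\pi_1=(1+u)/2$, then $\eta_1=(1,u)$. Both points are clear for the classifier that accepts both.
* If $\pi_1=u(1+u)/2$, then $\eta_1=(u,u^2)$. Both points are clear for the classifier that accepts only the first, because $u^2\le\ell$.

Each classifier has recall at least $1/2$, and they disagree on a set of $P_0$-mass $1/2$. The data have the same law in both cases, so any rule has expected disagreement at least $1/4$ with one of them. ∎
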